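# A Counting Proof of the Devroye–Wagner Bound for the Resubstitution Error Estimate

Claude

*Autonomous unpublished manuscript*

***Abstract*—Devroye and Wagner gave a distribution-free bound on the difference between the resubstitution estimate and the probability of error of a linear discrimination rule. We prove their bound, with its original constants, for $n$ observations and $M<4n$ classes. Without this restriction the bound is false in general. The probabilistic part of the proof is one double count of the subsets that are misclassified in their entirety when left out of the sample. It needs no symmetrization lemma, random signs, moment generating function, or binomial tail bound, and it improves the factor $e^{-n\epsilon^2/8}$ to $2^{-n\epsilon^2}$, with a different polynomial coefficient.**

## I. Introduction

Let $(X,\theta),(X_1,\theta_1),(X_2,\theta_2),\dots$ be independent and identically distributed pairs in $\mathbb R^d\times\{1,\dots,M\}$, where $M\ge2$. A discrimination rule is a measurable function $g$ that guesses $\theta$ from $X$ and the sample $D_n=((X_1,\theta_1),\dots,(X_n,\theta_n))$. Its conditional probability of error and its resubstitution estimate are

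$$L_n=P\{g(X,D_n)\ne\theta\mid D_n\},\qquad \hat L_n=\frac1n\sum_{j=1}^n I_{\{g(X_j,D_n)\ne\theta_j\}}.$$

Since $\hat L_n$ tests the rule on the data that produced it, it can be far from $L_n$ unless the form of the rule is restricted.

Fix real measurable functions $\phi_1,\dots,\phi_m$ on $\mathbb R^d$, $m\ge1$, and put $\Phi=(1,\phi_1,\dots,\phi_m)$. A rule is *linear* if $g(x,D_n)$ is the smallest $i$ maximizing the score $\omega_i\cdot\Phi(x)$, where $\omega_1,\dots,\omega_M\in\mathbb R^{m+1}$ are arbitrary measurable functions of $D_n$. The main theorem of Devroye and Wagner [1, Theorem 1] states that such rules satisfy

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le4(4n/M)^{mM(M-1)}e^{-n\epsilon^2/8}.\tag{1}$$

Their proof invokes the inequality of Vapnik and Chervonenkis [2], which contains most of the work.

The proof given here is self-contained. It starts from the fact that $L_n^r$ is exactly the conditional probability that $r$ further observations are *all* misclassified. A set of $a$ misclassified points has only $\binom ar$ subsets of size $r$, and this limits how often that can happen.

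## II. Results

For a rule $g$ and points $(x_1,y_1),\dots,(x_N,y_N)$, consider the error sets

$$\{j\le N:\ g(x_j,D)\ne y_j\}$$

as $D$ ranges over all samples of size $n$. Let $s(N)$ be the largest number of distinct error sets over all choices of the $N$ points. Clearly $s$ is nondecreasing. Both theorems below hold for every distribution of $(X,\theta)$ and are proved in Section IV.

*Theorem 1:* For every rule and every integer $r\ge0$,

$$E\left\{\prod_{i=1}^r\frac{(n+i)L_n}{n\hat L_n+i}\right\}\le s(n+r).\tag{2}$$

The same holds with $1-L_n$ and $1-\hat L_n$ in place of $L_n$ and $\hat L_n$. Consequently, for every $\epsilon>0$,

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le8\,s(2n)\,2^{-n\epsilon^2}.\tag{3}$$

*Theorem 2:* For every linear rule and every $\epsilon>0$,

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le8(2nM)^{(m+1)(M-1)}\,2^{-n\epsilon^2}.\tag{4}$$

If $M<4n$, then (1) holds as well.

## III. Discussion

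The condition $M<4n$ is not stated in [1], but it is needed. Let $X$ be uniform on $[0,1]$, let $\theta$ be uniform and independent of $X$, and take $m=n$ and $\phi_j(x)=x^j$. For the $i$th score choose the Lagrange polynomial with value $I_{\{\theta_j=i\}}$ at each $X_j$. Almost surely $\hat L_n=0$ and $L_n=1-1/M$, so the left side of (1) equals one at $\epsilon=1-1/M$. If $M>4n$, the right side is at most

$$4(1-1/M)^{M(M-1)}\le4e^{-4}<1.$$

If $M=4n$ and $n\ge12$, it is at most $4e^{-(n-1/2)/8}<1$. If $M=4n$ and $n\le11$, then (1) holds trivially, because its right side exceeds one for $\epsilon\le1$. Thus Theorem 2 covers every pair $(n,M)$ for which the assertion in [1] is true and not vacuous.

The usual proofs of the Vapnik–Chervonenkis inequality have three stages. They compare the unknown probability with a frequency on a second sample, exchange the two samples at random, and apply a concentration inequality to each pattern on the pooled sample. The classical versions [2], [3, Ch. 12] use Chebyshev's inequality for the comparison, and a hypergeometric or Hoeffding bound at the end. The shortest version known to us uses Jensen's inequality for the comparison and then bounds an exponential moment of a sum of random signs. Portier [4] gives a recent form of it for relative deviations. Second samples of other sizes are used in [5]–[7] to improve the constants.

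Our proof keeps from [2] the idea of adding observations and counting patterns on the enlarged sample. The comparison stage becomes an identity, since the probability of $r$ errors in $r$ trials is known exactly. The concentration stage disappears, since each pattern requires only the count $\binom ar$. After that, Markov's inequality is the only probability inequality used.

Several related ideas should be credited. Double counting of left-out points underlies the sampling lemma of Gärtner and Welzl [8]. Campi and Garatti [9] obtain moments of a conditional probability in random convex programs by adding observations and using symmetry. Counting $r$-subsets is a known way to prove Chernoff's bound for a single sum; see Linial and Luria [10]. For a rule that ignores the data, (2) reduces to a bound on a negative binomial moment of the kind computed by Chao and Strawderman [11]. In the case of zero empirical frequency, Portier [4] also uses weights under which each pattern contributes at most one, though he reaches them through Jensen's inequality and random signs. The count of sign patterns in the proof of Theorem 2 is the classical recursion of Schläfli, as used by Cover [12]. What we believe to be new is (2) and its use to prove (3).

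Although it is not needed for (1), a larger choice of $r$ in (2) gives nearly Hoeffding's exponent for small $\epsilon$. For every rule and $0<\epsilon\le1$,

$$P\{|\hat L_n-L_n|\ge\epsilon\}\le2e\,s(3n)\exp\left(-\frac{2n\epsilon^2}{1+2\epsilon}\right).$$

This is trivial if $n\epsilon<1$. Otherwise take $r=\lfloor2n\epsilon\rfloor-1$. When $L_n-\hat L_n\ge\epsilon$, the denominators in (2) have arithmetic mean at most $nL_n$, so their product is at most $(nL_n)^r$. The logarithm of the product in (2) is then at least

$$\sum_{i=1}^r\log\left(1+\frac in\right)\ge\frac{r(r+1)}{2(n+r)}\ge\frac{2n\epsilon^2-3\epsilon}{1+2\epsilon}\ge\frac{2n\epsilon^2}{1+2\epsilon}-1.$$

Now apply Markov's inequality, and treat the other tail in the same way. For comparison, Devroye [5] obtains the exponent $2n\epsilon^2$ by counting patterns on $n^2$ points.

## IV. Proofs

We may assume $\epsilon\le1$, since otherwise the probabilities to be bounded are zero.

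### Proof of Theorem 1

Take $N=n+r$ observations. For each $r$-element set $T\subseteq\{1,\dots,N\}$, train the rule on the $n$ observations outside $T$, in their original order. Let $A_T\subseteq\{1,\dots,N\}$ be its error set on all $N$ observations, and put

$$W_T=\begin{cases}1\big/\binom{|A_T|}{r},&T\subseteq A_T,\\[2pt]0,&\text{otherwise.}\end{cases}$$

The sets $A_T$ take at most $s(N)$ values. For each value $A$, the weights $W_T$ with $A_T=A$ total at most one, because only the $\binom{|A|}r$ sets $T\subseteq A$ can contribute. Hence

$$\sum_TW_T\le s(N).\tag{5}$$

Relabeling the observations shows that all the $W_T$ have the same expectation, so consider $T=\{n+1,\dots,N\}$. Given $D_n$, the event $T\subseteq A_T$ has probability $L_n^r$, and on this event $|A_T|=n\hat L_n+r$. Taking expectations in (5) therefore gives

$$\binom{n+r}{r}\,E\left\{L_n^r\Big/\binom{n\hat L_n+r}{r}\right\}\le s(n+r),$$

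which is (2). Replacing every $A_T$ by its complement proves the version for $1-L_n$ and $1-\hat L_n$.

Now take $r=\lfloor n\epsilon\rfloor\le n$. If $L_n-\hat L_n\ge\epsilon$, then $nL_n\ge n\hat L_n+r$, and every factor in (2) satisfies

$$\frac{(n+i)L_n}{n\hat L_n+i}\ge\frac{(n+r)L_n}{n\hat L_n+r}\ge1+\frac rn\ge2^{r/n}.$$

The first step uses $\hat L_n\le1$, and the last uses $1+u\ge2^u$ on $[0,1]$. By Markov's inequality,

$$P\{L_n-\hat L_n\ge\epsilon\}\le s(2n)\,2^{-r^2/n}\le4\,s(2n)\,2^{-n\epsilon^2},$$

since $(n\epsilon)^2-r^2=(n\epsilon-r)(n\epsilon+r)\le2n$. The version for complements gives the same bound on the other tail, and (3) follows. ∎

### Proof of Theorem 2

We first show that, for linear forms $\ell_1,\dots,\ell_t$ on a real vector space of dimension $q$, the pattern $(I_{\{\ell_j(w)>0\}})_{j\le t}$ takes at most $(t+1)^q$ values. Use induction on $t$, the case $t=0$ being clear. If $\ell_t$ is identically zero, discard it. Otherwise, suppose a pattern of the first $t-1$ forms occurs both at a point with $\ell_t>0$ and at a point with $\ell_t\le0$. It then occurs along the whole segment between them, and hence on the kernel of $\ell_t$, which has dimension $q-1$. So at most $t^{q-1}$ patterns extend in two ways, and the total is at most $t^q+t^{q-1}\le(t+1)^q$.

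Subtracting $\omega_M$ from all the weight vectors changes no decision. We may therefore take $\omega_M=0$, leaving $q=(m+1)(M-1)$ parameters. The decision at $x$ equals $y$ exactly when

$$(\omega_y-\omega_i)\cdot\Phi(x)>0\quad\text{for all }i<y,\qquad(\omega_i-\omega_y)\cdot\Phi(x)\le0\quad\text{for all }i>y.$$

An error set on $2n$ points is thus determined by the pattern of $2n(M-1)$ linear forms. Hence $s(2n)\le(2nM)^q$, and (3) gives (4).

It remains to recover the constants in (1). Let $M<4n$ and $b=(4n/M)^M$. The right side of (1) is $4b^{m(M-1)}e^{-n\epsilon^2/8}$, and Bernoulli's inequality gives $b\ge1+4n-M$.

If $M>2n$, then $b\ge2$ and $b^{m(M-1)}\ge2^{2n}$, so the right side of (1) exceeds one.

If $M\le2n$, then $b>2n\ge M$, so $(2nM)^q\le b^{2q}\le b^{4m(M-1)}$. Writing $p$ for the probability in (4), we conclude that

$$p\le p^{1/4}\le8^{1/4}\,b^{m(M-1)}\,2^{-n\epsilon^2/4}\le4\,b^{m(M-1)}e^{-n\epsilon^2/8},$$

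because $\log2>1/2$. This is (1). ∎
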